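# The Critical Window of Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contextual stochastic block model consists of a graph on $n$ vertices and $p$ covariates per vertex, both correlated with hidden binary labels. For $p$ proportional to $n$, weak recovery is known to be possible when $\varepsilon=\lambda^2+\mu^2p/n-1$ is a positive constant, and impossible when it is a negative constant. We determine how the transition takes place. It occurs in a window of width $a^{2/3}n^{-1/3}$, where $a=1+\mu^3p/n$. One universal function gives the optimal estimation accuracy, up to a factor $1+o(1)$, below, inside and just above this window. The result holds at bounded degree, for covariates of unequal strengths, and for dimensions $1\ll p=O(n)$. The critical exponents depend on the dimension: if the covariates carry a fixed share of the signal, the window has width of order $p^{-1/3}$ and the optimal overlap at the threshold has order $n^{-1/4}p^{1/12}$.

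## 1 Introduction

Networks often come with measurements on their vertices, and a clustering method should use both. Deshpande, Montanari, Mossel and Sen [DMMS18] studied this problem by coupling a sparse block model of strength $\lambda$ to a Gaussian mixture of strength $\mu$. They predicted that, when $n/p\to\gamma$, the labels can be estimated better than chance exactly if $\lambda^2+\mu^2/\gamma>1$. Their main theorem proves this up to errors that vanish at large average degree. Lu and Sen [LS23] proved it at bounded degree, and Gong, Huang and Li [GHL26] reached the threshold in polynomial time.

These theorems keep the parameters a fixed distance from the threshold and keep $p$ proportional to $n$. They do not say how wide the transition is, or what can be recovered on the critical line. At their resolution, a unit of signal has the same value in either source. We show that at finer resolution the two sources differ, and that one number accounts for the difference.

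**Sharp asymptotics.** We replace the dichotomy between zero and positive overlap by an asymptotic formula that holds through the transition.

**Dependence on the covariates.** The second moment of the covariate strengths locates the threshold, and their third moment sets its width. When $p\ll n$, this changes the critical exponents.

**Universality.** After an explicit rescaling, every model considered has the same critical behavior as one Gaussian model. No large-degree limit is needed.

Section 2 states the results and Section 3 discusses earlier work. Section 4 explains the scaling heuristically, and Section 5 outlines the argument. The appendices contain the proofs.

## 2 Model and main results

Let $v$ be uniform on $\{\pm1\}^n$ and let $u\sim\mathsf N(0,I_p)$ be independent of $v$. Given $(v,u)$, we observe an adjacency matrix $A$ and a matrix $B\in\mathbb R^{p\times n}$ with independent entries:
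$$\mathbb P(A_{ij}=1)=\frac{d+\lambda\sqrt d\,v_iv_j}{n}\quad(i<j),\tag{1}$$
$$B_{qi}=\sqrt{\mu_q/n}\;u_qv_i+Z_{qi},\qquad Z_{qi}\sim\mathsf N(0,1).\tag{2}$$
All parameters are known and may depend on $n$. Up to rescaling $B$, the model of [DMMS18] is the *isotropic* case $\mu_q\equiv\mu$. By rotation, (2) covers a centered Gaussian centroid with any covariance.

We measure recovery by
$$\mathsf{OV}=\sup_{\hat v}\frac{\mathbb E|\hat v(A,B)\cdot v|}{n},\qquad Q=\frac1{n^2}\,\mathbb E\big\|\mathbb E[vv^{\sf T}\mid A,B]\big\|_F^2 ,$$
where the supremum is over estimators with $\|\hat v\|_2=\sqrt n$. Thus $1-Q$ is the normalized minimum mean square error for $vv^{\sf T}$. The known threshold is as follows.

**Theorem 1** ([DMMS18] for $d\to\infty$; [LS23]). *In the isotropic model, fix $d>1$, $\lambda$, $\mu$, and let $n/p\to\gamma\in(0,\infty)$. Weak recovery, meaning that $\mathsf{OV}$ stays bounded away from zero, is possible if $\lambda^2+\mu^2/\gamma>1$ and impossible if $\lambda^2+\mu^2/\gamma<1$.*

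Write $\sigma_j=n^{-1}\sum_q\mu_q^j$ and define
$$\varepsilon=\frac{\lambda^2}{1-d/n}+\sigma_2-1,\qquad a=1+\sigma_3,\qquad \Delta=(a^2/n)^{1/3}.\tag{3}$$
We assume that, for some constant $K\ge2$,
$$0<d\le n/2,\quad |\lambda|\le(1-1/K)\sqrt d,\quad p\le Kn,\quad \max_q\mu_q\le Ka,\quad \Delta\to0.\tag{4}$$
These conditions hold in the setting of Theorem 1, below and near the threshold. Our main result is the following.

**Theorem 2.** *There is a continuous nondecreasing function $\Phi:\mathbb R\to(0,\infty)$, independent of all parameters, with*
$$\Phi(w)\sim1/|w|\ \ (w\to-\infty),\qquad \Phi(w)\sim w^2\ \ (w\to+\infty),$$
*such that the following hold whenever (4) holds and $\limsup\varepsilon\le0$.*

1. *We have $\mathsf{OV}\le Q^{1/4}$ and*
$$Q=(1+o(1))\,(an)^{-2/3}\,\Phi(\varepsilon/\Delta).\tag{5}$$
2. *If $\varepsilon\ge0$, then $\mathsf{OV}\asymp\sqrt{(\varepsilon+\Delta)/a}$.*
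3. *If $\varepsilon/\Delta\to+\infty$, then $\mathsf{OV}=(1+o(1))\sqrt{\varepsilon/a}$.*

Theorem 2 implies Theorem 1. Below the threshold, part 1 gives $Q\sim1/(n|\varepsilon|)$. Above it, adding noise to the data lowers $\varepsilon$ to a sequence tending to zero as slowly as we like, so part 3 forces $\liminf\mathsf{OV}>0$. On the critical line, which Theorem 1 excludes, we obtain $\mathsf{OV}\asymp n^{-1/6}$.

Outside the proportional regime the exponents change.

**Corollary 3.** *Consider the isotropic model with $d,\lambda$ as in (4), $p\to\infty$, $p=O(n)$, and $\mu^2p/n$ bounded away from zero. Suppose $\limsup\varepsilon\le 0$. Then Theorem 2 applies with $\Delta\asymp p^{-1/3}$, and at $\varepsilon=0$,*
$$\mathsf{OV}\asymp n^{-1/4}p^{1/12}.$$
*If $\varepsilon/\Delta$ is bounded below, the centroid satisfies*
$$p^{-2}\,\mathbb E\|\mathbb E[uu^{\sf T}\mid A,B]\|_F^2=(1+o(1))\mu^2Q\asymp(\varepsilon_++p^{-1/3})^2 .$$

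The dimension may diverge arbitrarily slowly, but it must diverge. If $\lambda^2/(1-d/n)$ is bounded above by a constant less than $1$ and $\mu^2p=O(n)$, then $Q=O(p/n)$ for either sign of $\varepsilon$ (Appendix D.4). For bounded $p$ there is thus no transition at $\varepsilon=0$. The same bound shows that the dichotomy of Theorem 1 fails when $p=o(n)$, whereas (5) remains valid.

The function $\Phi$ is defined through the Gaussian model
$$W_{ij}=\sqrt{t/n}\,v_iv_j+Z'_{ij},\qquad i<j,\tag{6}$$
with independent standard normal noise. In any model, let $\mathsf{KL}$ be the Kullback–Leibler divergence of the law of the data from its law with no signal. Let $\mathsf{KL}^G_n(w)$ be its value for (6) at $t=1+wn^{-1/3}$.

**Theorem 4.** *Assume (4), and suppose $w=\varepsilon/\Delta$ stays bounded. Then*
$$\mathsf{KL}=\mathsf{KL}^G_n(w)-\tfrac16\log a+\tfrac14\sigma_2+\mathcal C+o(1).$$
*Here $\mathcal C$, given in (19), is bounded and depends only on $(n,d,\lambda)$. The same holds if (6) is also observed and $t$ is added to $\varepsilon$.*

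**Theorem 5.** *The functions $\mathsf{KL}^G_n(w)-\frac1{12}\log n$ converge locally uniformly to a convex $C^1$ function $\Psi(w)$.*

We set $\Phi=4\Psi'$. We do not obtain a closed form for $\Phi$. Our results are information-theoretic: the estimator we use is the top eigenvector of $\mathbb E[vv^{\sf T}\mid A,B]$, and we do not claim that it is efficiently computable.

## 3 Related work

The closest results are those of [DMMS18, LS23, GHL26], which concern proportional dimension and a fixed distance from the threshold. Ma and Nandy [MN23] study the estimation error at diverging degree. Duranthon and Zdeborová [DZ23] conjecture an optimal algorithm at bounded degree. Without covariates, the limiting optimal overlap is characterized by the fixed-point uniqueness theorem of Yu and Polyanskiy [YP22]. Limits of this kind vanish throughout the window studied here.

Windows of width $n^{-1/3}$ are familiar for eigenvalues of spiked matrices [BBP05, BV13]. For the Sherrington–Kirkpatrick model at its critical temperature, Du and Huang [DH26a, DH26b] proved that the overlap has order $n^{-1/3}$ and found its law, by comparison with the spherical model. See also [CLSX26]. Those papers treat an unplanted model, and our argument does not use them. For symmetric pairwise channels, [AB20, PW20] bound posterior correlations by connection probabilities in percolation.

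We borrow several techniques. Cavity expansions near a critical point go back to Talagrand [Tal11], and [EKJ20] uses the cavity method in a planted model. Perturbing by weak side information to control overlaps and multi-overlaps is standard [Mon08, BP22]. Our use of that perturbation is modeled on the external field of Aizenman and Barsky [AB87]. The first estimate is a conditional second moment bound, as in [PWBM18, LS23].

## 4 Cavity prediction

This section is heuristic and is not used in the proofs. Suppose two posterior samples of $v$ have a small overlap $r$. Then $u_q$ is estimated with squared correlation $\mu_qr/(1+\mu_qr)$. A new vertex is therefore seen with signal-to-noise ratio
$$s\approx\lambda^2r+\frac1n\sum_q\frac{\mu_q^2r}{1+\mu_qr}\approx(1+\varepsilon)r-\sigma_3r^2 .$$
For binary labels $r\approx s-s^2$, which gives $ar^2\approx\varepsilon r$. At finite $n$ the squared overlap also contains a diagonal term $1/n$, suggesting
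$$ar^3\approx\varepsilon r^2+1/n .$$
The three terms balance at $r=(an)^{-1/3}$ and $|\varepsilon|=\Delta$.

## 5 Proof overview

We work in a family that is closed under the interpolations we need. A *model* consists of $(v,u)$ and the following conditionally independent observations:

- for $i<j$, a variable $\xi_{ij}$ with law $(1+v_iv_j\xi)\,\nu(\mathrm d\xi)$, where $\nu$ is a centered law on $[-\theta,\theta]$ and $\theta=1-1/K$;
- the covariates (2), with $0\le p\le Kn$ and $\max_q\mu_q\le Ka$;
- the matrix (6), with $t\ge0$;
- a field $\sqrt h\,v+\mathsf N(0,I_n)$, with $h\ge0$.

Put $c_k=n\int\xi^k\,\mathrm d\nu$, $\kappa=c_2+t+\sigma_2$ and $\varepsilon=\kappa-1$. Under the no-signal law, with expectation $\mathbb E_0$, each $\xi_{ij}$ has law $\nu$ and the Gaussian observations are pure noise.

The graph (1) is a special case. Encode an edge by $\xi=\lambda/\sqrt d$ and a non-edge by $\xi=-\lambda\sqrt d/(n-d)$. Then $c_2=\lambda^2/(1-d/n)$, in agreement with (3).

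Brackets $\langle\cdot\rangle$ average over independent posterior samples $(x^l,u^l)$, called replicas. For a set $S$ of replicas let $R_S=n^{-1}\sum_i\prod_{l\in S}x_i^l$. Write
$$R=R_{12},\qquad \|X\|_m=(\mathbb E\langle|X|^m\rangle)^{1/m},\qquad T=\mathbb E\langle R_{12}R_{13}R_{23}\rangle ,$$
and note that $Q=\mathbb E\langle R^2\rangle$.

A model is *at scale* $\eta\le1$ if $\max(\Delta,\varepsilon,\sqrt{ah})\le\eta$. We then put $r=\eta/a$, so that
$$1/n\le ar^3,\qquad h\le ar^2,\qquad\varepsilon\le ar,\qquad\sigma_2\le2.\tag{7}$$
The following lemma is a rigorous version of Section 4.

**Lemma 6.** *Fix $m$ and let $\hat a=\kappa^2+\sigma_3$. Every model at a sufficiently small scale $\eta$ satisfies $\|R\|_m=O(r)$ and*
$$\hat a\,\mathbb E\langle R_{13}R_{23}\rangle=h+\varepsilon\,\mathbb E\langle R\rangle+O(ar^2\eta^{1/4}),\tag{8}$$
$$\hat a\,T=1/n+h\,\mathbb E\langle R\rangle+\varepsilon Q+O(ar^3\eta^{1/4}).\tag{9}$$

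To prove it, we first bound $R$ by $\sqrt\eta/a$. Any such bound controls the error in a cavity expansion. The cubic term of the expansion bounds $\langle R\rangle$, and varying $h$ turns this into a better bound on $R$. Finitely many rounds give the lemma.

For Theorem 4, we first exchange the graph for Gaussian observations. We then split strong covariates repeatedly into weaker ones, and finally exchange those as well. Along this path,
$$\mathrm d\mathsf{KL}\approx\tfrac n4Q\,\mathrm d\varepsilon-\tfrac n6T\,\mathrm da-\tfrac14\mathrm dt .$$
If $\varepsilon/\Delta$ is held fixed, the unknowns $Q$ and $T$ appear only in the combination $\varepsilon Q-aT$, which (9) evaluates. The same cancellation between sizes $n$ and $n+1$ proves Theorem 5. Differentiating in $t$ gives (5) inside the window. Outside the window we use (8) and (9) directly.

## Appendix A. Proof of Lemma 6

### A.1 Conventions and standard facts

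Constants depend only on $K$ and on fixed exponents and numbers of replicas. Each estimate holds for $\eta$ below a threshold with the same dependence. Note that $n\ge\eta^{-3}$.

We write $X=\mathcal O(b)$ if $\|X\|_m=O(b)$ for every fixed $m$. Such bounds multiply, by Hölder's inequality, and are preserved by averaging over some replicas. We use three facts.

**(F1)** By Bayes' rule, the truth $(v,u)$ may be counted as one of the replicas. In particular, each replica has the prior law.

**(F2)** For a vector-valued function $g(x,u)$, we have $\mathbb E\langle(g^1\cdot g^2)^m\rangle=\mathbb E\|\langle g^{\otimes m}\rangle\|^2\ge0$. By Jensen's inequality, this decreases when the data are degraded. Lowering $t$, $h$ or $\mu_q$ is a degradation. So is replacing $\nu$ by $\nu_\tau=\tau\nu+(1-\tau)\delta_0$.

**(F3)** If the data include $\sqrt\tau\,g(v,u)+\mathsf N(0,I)$, then for bounded $f$,
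$$\partial_\tau\mathsf{KL}=\tfrac12\mathbb E\|\langle g\rangle\|^2,\qquad\partial_\tau\mathbb E\langle f\rangle^2=\mathbb E\|\langle fg\rangle-\langle f\rangle\langle g\rangle\|^2 .$$
The first identity is the I-MMSE formula [GSV05]. The second is the Itô isometry for the filtering equation.

Write $\bar x=\langle x\rangle$ and $\rho=\langle R\rangle=\|\bar x\|^2/n$. From (F3),
$$\partial_t\mathsf{KL}=\frac{nQ-1}4,\quad \partial_h\mathsf{KL}=\frac n2\mathbb E\rho,\quad\partial_{\mu_q}\mathsf{KL}=\frac12\mathbb E\langle u^1_qu^2_qR\rangle,\quad0\le\partial_tQ\le2n\|R\|_4^4,\tag{10}$$
$$\partial_h\mathbb E\langle R^k\rangle=n^{-k}\,\mathbb E\big\|\langle x^{\otimes(k+1)}\rangle-\langle x^{\otimes k}\rangle\otimes\bar x\big\|^2.\tag{11}$$

For $\beta\in\mathbb R^p$ we write
$$[\beta]=\frac1n\sum_q\beta_q,\qquad|\beta|=[\beta^2]^{1/2},\qquad U^\beta_{ll'}=\frac1n\sum_q\beta_qu^l_qu^{l'}_q .$$
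Products of vectors are coordinatewise, and $\mu$ denotes the vector $(\mu_q)$.

### A.2 A first bound

**Lemma 7.** $R=\mathcal O(\sqrt\eta/a)$.

*Proof.* Let $\mathcal L(x,u)$ be the likelihood ratio against the no-signal law, and let $\mathbb E_{\rm pr}$ average over independent prior samples. For an event $\mathcal A$ concerning two replicas, put $I=\mathbb E_{\rm pr}[1_{\mathcal A}\mathcal L^1\mathcal L^2]$. Since $I\le(\mathbb E_{\rm pr}\mathcal L)^2$,
$$\mathbb E\langle1_{\mathcal A}\rangle=\mathbb E_0[I/\mathbb E_{\rm pr}\mathcal L]\le\mathbb E_0\sqrt I\le(\mathbb E_0I)^{1/2}.$$
Computing $\mathbb E_0\mathcal L^1\mathcal L^2$ and using $1+y\le e^y$ gives
$$(\mathbb E\langle1_{\mathcal A}\rangle)^2\le\mathbb E_{\rm pr}\Big[1_{\mathcal A}\exp\Big\{n\Big(\frac{c_2+t}2R^2+hR+RU^\mu_{12}\Big)\Big\}\Big].\tag{12}$$

Fix $z\le1$ with $y:=az\ge C_0\sqrt\eta$, where $C_0$ is a large constant. Set
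$$\vartheta_q=\sqrt{1+\mu_q^2z^2}-1,\qquad\Gamma=nz^4+\sum_q\vartheta_q^2 .$$
We have $\mu_q^2z^2/(2+Ky)\le\vartheta_q\le Ky$. Cauchy–Schwarz gives $\sigma_4\ge\sigma_3^2/2$, so $1+\sigma_4\ge ca^2$. Therefore
$$\Gamma\ge c\,nz^2y^2/(1+y)^2 .$$
In particular $\Gamma\ge120\,n\eta z^2$ if $C_0$ is large and $\eta$ is small.

Let $\mathcal G$ be the event that $\sum_q\vartheta_q((u^l_q)^2-1)\le\Gamma/50$ for $l=1,2$. By (F1) and Bernstein's inequality, $\mathcal G$ fails with probability at most $2e^{-c\Gamma/(1+y)}$. Also
$$1_{\mathcal G}\le\exp\Big\{\frac\Gamma{50}-\frac12\sum_{l=1,2}\sum_q\vartheta_q((u_q^l)^2-1)\Big\}.$$
For $|R|\le z$, integrating over $u^1,u^2$ therefore gives
$$\mathbb E_{u^1,u^2}\big[1_{\mathcal G}e^{nRU^\mu_{12}}\big]\le e^{\Gamma/50}\prod_q\frac{e^{\vartheta_q}}{\sqrt{(1+\vartheta_q)^2-\mu_q^2R^2}}\le\exp\Big\{\frac\Gamma{50}+\frac{n\sigma_2z^2}2-\frac12\sum_q\vartheta_q^2\Big\}.$$
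Here we used $2\vartheta_q+\vartheta_q^2=\mu_q^2z^2$.

Under the prior, Chernoff's bound gives $\mathbb P(|R|\ge z')\le2e^{-n(z'^2/2+z'^4/12)}$. Take $\mathcal A=\mathcal G\cap\{(1-\eta)z\le|R|\le z\}$. Since $\kappa\le1+\eta$ and $h\le\eta z$, the right side of (12) is at most
$$2e^{3n\eta z^2-\Gamma/20}\le2e^{-\Gamma/40}.$$
Finally, $nz^2\ge y^2/\eta^3$ and $y\ge\sqrt\eta$ imply $\Gamma/(1+y)\ge c(1+y)/\eta$. Hence
$$\mathbb E\big\langle1\{(1-\eta)y\le a|R|\le y\}\big\rangle\le4e^{-c(1+y)/\eta}.$$
Summing over $z=(1-\eta)^j$ yields $\|aR\|_m^m\le(C_0\sqrt\eta)^m+O(\eta^{-1}e^{-c/\eta})$. ∎

Let $\mathrm H(\alpha)$ be the statement that $R=\mathcal O(\eta^\alpha/a)$ uniformly over models at scale $\eta$. Lemma 7 is $\mathrm H(1/2)$. In A.3–A.5 we assume $\mathrm H(\alpha)$ for some $\alpha\in[1/2,1]$, and put
$$\zeta=\eta^\alpha,\qquad\Lambda=\zeta/a,\qquad L=a^{1/3}\Lambda .$$
By (7),
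$$r\le\Lambda\le L\le\zeta,\qquad h\le\zeta\Lambda,\qquad1/n\le L^3=\zeta\Lambda^2,\qquad L^{9/4}\le a\Lambda^2\zeta^{1/4}.\tag{13}$$

### A.3 The covariate overlap

**Lemma 8.** *For every $\beta\in\mathbb R^p$,*
$$U^\beta_{12}=[\beta\mu]R_{12}+\mathcal O(|\beta|\Lambda\zeta^{1/2}).$$
*Moreover, there is $\mathcal E=\mathcal O(|\beta|a\Lambda^2\zeta^{1/2})$ such that every $F=F(x^1,x^2)$ satisfies*
$$\mathbb E\langle FU^\beta_{12}\rangle=\mathbb E\big\langle F\,\big([\beta\mu]R_{12}-[\beta\mu^2]R_{13}R_{23}+\mathcal E\big)\big\rangle .$$

*Proof.* Regard replica 1 as the truth. With the noise held fixed, the derivative in $u^1_q$ of the log-likelihood of replica $l$ is $\mu_qu^l_qR_{1l}$. For a function $F$ of two replicas that is polynomial in $u^1,u^2$, Gaussian integration by parts gives
$$\mathbb E\langle u^1_qu^2_qF\rangle=\mathbb E\langle u^2_q\,\partial_{u^1_q}F\rangle+\mu_q\mathbb E\big\langle F\big((u^2_q)^2R_{12}-u^2_qu^3_qR_{13}\big)\big\rangle .$$
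Put $Y^\beta=U^\beta_{12}-[\beta\mu]R_{12}$ and $\delta=U^{\beta\mu}_{22}-[\beta\mu]$. Summing with weights $\beta_q/n$,
$$\mathbb E\langle Y^\beta F\rangle=\frac1n\sum_q\beta_q\mathbb E\langle u^2_q\,\partial_{u^1_q}F\rangle+\mathbb E\big\langle F(\delta R_{12}-U^{\beta\mu}_{23}R_{13})\big\rangle.\tag{14}$$

We have $|\beta\mu|\le Ka|\beta|$. By (F1), $\delta$ is a weighted sum of independent centered $\chi^2$ variables, so $\delta=\mathcal O(a|\beta|n^{-1/2})$.

Take $F=(Y^\beta)^{m-1}$ with $m$ even. The first term on the right of (14) is $O(\|Y^\beta\|_m^{m-2}|\beta|^2/n)$. Hölder's inequality and $a\Lambda\le1$ then give
$$\|Y^\beta\|_m\le C\big(|\beta|n^{-1/2}+\Lambda\|U_{12}^{\beta\mu}\|_{2m}\big).$$

We use this twice. The triangle inequality, (F1) and $\sigma_2\le2$ give $U_{12}^{\beta\mu}=\mathcal O(|\beta|)$. Hence $U_{12}^\beta=\mathcal O(|\beta|\Lambda)$ for all $\beta$. Applied to $\beta\mu$, this improves the previous bound to $U_{12}^{\beta\mu}=\mathcal O(|\beta|\zeta)$. Since $n^{-1/2}\le\Lambda\zeta^{1/2}$, the first claim follows.

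For the second claim, the derivative term in (14) vanishes. Apply the first claim to $U^{\beta\mu}_{23}$ and use the bound on $\delta$. ∎

### A.4 Removing a vertex

Write $s=x_n$ and $\omega=(x_1,\dots,x_{n-1},u)$. Put $s^S=\prod_{l\in S}s^l$ and $R^-_S=R_S-s^S/n$. Let $\langle\cdot\rangle_-$ be the posterior of $\omega$ given the observations that do not involve $v_n$. In this subsection, norms and $\mathcal O$ refer to $\mathbb E\langle\cdot\rangle_-$, and $\mathbb E_0$ integrates only the observations involving $v_n$.

Let $\ell(s,\omega)$ be the likelihood ratio of those observations. With $\mathbb E_s$ averaging over uniform signs, define for $k\ge2$ replicas and $S\subseteq\{1,\dots,k\}$
$$D=\mathbb E_s\ell,\qquad Z=\langle D\rangle_-,\qquad P_S=\mathbb E_s\Big[s^S\prod_{l\le k}\ell(s^l,\omega^l)\Big].$$
Given the other data, the removed observations have density $Z$. Hence, for $F=F(\omega^1,\dots,\omega^k)$,
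$$\mathbb E\langle s^SF\rangle=\mathbb E\langle FG_S\rangle_-,\qquad G_S=\mathbb E_0[Z^{1-k}P_S].\tag{15}$$
Integrating the independent observations one at a time gives
$$\mathbb E_0\prod_{l\le k}\ell(s^l,\omega^l)=(1+O(1/n))\exp\Big(\sum_Ss^SJ_S\Big).\tag{16}$$
Here $J_S=0$ for $|S|\le1$, and
$$J_{ll'}=(c_2+t)R^-_{ll'}+U^\mu_{ll'}+h,\qquad J_S=c_{|S|}R^-_S\quad(|S|\ge3).$$
The factor $1+O(1/n)$ comes from replacing $\prod_{i<n}(1+b_i/n)$ by $\exp(\sum_ib_i/n)$ for bounded $b_i$.

For even $m$ and $|S|\ge2$,
$$\langle(R_S^-)^m\rangle_-=n^{-m}\sum_{i_1,\dots,i_m<n}\langle x_{i_1}\cdots x_{i_m}\rangle_-^{|S|}\le\langle(R^-_{12})^m\rangle_- .$$
Together with (F2) and Lemma 8, this gives $J_S=\mathcal O(L)$.

Next, $\sigma_1\le\sqrt{2K}$ and $\mu_q\le\sqrt{2n}$, so $e^{CU^\mu_{11}}=\mathcal O(1)$ for each fixed $C$. Thus $e^{C|J_S|}=\mathcal O(1)$. Since $\nu$ is centered and $|\xi|\le\theta<1$, we also have $\mathbb E_0\ell^m\le C_me^{C_mU^\mu_{11}}$ for every integer $m$, positive or negative. By Jensen's and Hölder's inequalities, all fixed $\mathbb E_0$-moments of $P_S$, $Z$ and $1/Z$ are $\mathcal O(1)$.

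**Lemma 9.**

1. $G_S=1_{\{S=\emptyset\}}+J_S+\mathcal O(L^{7/4})$.
2. *If $|S|=k\ge3$, then $R^-_S=\mathcal O(L^{3/2})$ and $n\mathbb E\langle R_S^2\rangle=(1-c_k)^{-1}+O(nL^{13/4})$.*
3. *For $k=2$, $G_{12}=J_{12}-\langle J_{13}J_{23}\rangle_{-,3}+\mathcal O(L^{9/4})$, where the bracket averages replica 3 only.*

*Proof.* (1) By (16), $\mathbb E_0P_S=1_{\{S=\emptyset\}}+J_S+\mathcal O(L^2)$. With one more replica, the same expansion holds for $\mathbb E_0[P_SZ]$. So $\mathbb E_0[P_S(Z-1)]=\mathcal O(L^2)$, and similarly $\mathbb E_0(Z-1)^2=\mathcal O(L^2)$. Now
$$Z^{1-k}=1-(k-1)(Z-1)+O\big((Z-1)^2(1+Z^{-k-1})\big).$$
With $V=|P_S|(1+Z^{-k-1})$, the remainder is controlled by
$$\mathbb E_0[(Z-1)^2V]\le(\mathbb E_0(Z-1)^2)^{7/8}\,(\mathbb E_0[(Z-1)^2V^8])^{1/8}=\mathcal O(L^{7/4}).$$

(2) Let $m$ be even and $z=\|R^-_S\|_m+L^{3/2}$. By symmetry of the vertices, $\mathbb E\langle R_S^m\rangle=\mathbb E\langle s^SR_S^{m-1}\rangle$. Substitute $R_S=R_S^-+s^S/n$ on each side, and apply (15), part 1 and Hölder's inequality:
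$$\mathbb E\langle R_S^m\rangle=\|R_S^-\|_m^m+O(z^{m-1}L^{7/4}),$$
$$\mathbb E\langle s^SR_S^{m-1}\rangle=c_k\|R^-_S\|_m^m+O(z^{m-1}L^{7/4})+O(z^{m-2}/n).$$
The number $|c_k|\le\theta(1+\eta)$ is bounded away from $1$, and $1/n\le zL^{3/2}$. Hence $z^m=O(z^{m-1}L^{3/2})$, which is the first claim. When $m=2$, the last term of the second display is exactly $1/n$. This gives the second claim.

(3) Use
$$1/Z=1-(Z-1)+(Z-1)^2-(Z-1)^3/Z .$$
Write each factor $Z-1$ as the average of $D^l-1$ over a new replica $l$. By (16) and inclusion–exclusion, $\mathbb E_0[P_{12}\prod_l(D^l-1)]$ equals, up to $\mathcal O(1/n)$, a part of the series of $\exp(\sum_SJ_S)$. The monomials kept are those in which indices 1 and 2 each occur an odd number of times, and each new index occurs a positive even number of times.

Monomials of degree at least three contribute $\mathcal O(L^3)$ in total. With zero, one and two new replicas, the remaining terms are respectively
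$$J_{12},\qquad J_{13}J_{23},\qquad J_{134}J_{234}+J_{1234}J_{34}.$$
The last expression is $\mathcal O(L^{5/2})$ by part 2. The same rule gives
$$\mathbb E_0(Z-1)^4=\tfrac12\langle J_{1234}^2\rangle_-+\mathcal O(L^3)=\mathcal O(L^3).$$
By Hölder's inequality, $\mathbb E_0[P_{12}(Z-1)^3/Z]=\mathcal O(L^{9/4})$. ∎

### A.5 The cubic identity

Norms again refer to the full posterior.

**Lemma 10.** *Let $k$ be zero or odd, and put $y=\|R\|_{k+1}+r$. Then*
$$\hat a\,\mathbb E\langle R^kR_{13}R_{23}\rangle=\frac kn\mathbb E\langle R^{k-1}\rangle+h\,\mathbb E\langle R^k\rangle+\varepsilon\,\mathbb E\langle R^{k+1}\rangle+O(y^ka\Lambda^2\zeta^{1/4}),$$
*where the first term on the right is absent for $k=0$.*

*Proof.* Let $F=(R_{12}^-)^k$. By (F2), its $L^{(k+1)/k}$ norm is $O(y^k)$ under both posteriors. Vertex symmetry and $1/n\le y^2$ give
$$\mathbb E\langle R^{k+1}\rangle=\mathbb E\langle s^1s^2R^k\rangle=\mathbb E\langle s^1s^2F\rangle+\frac kn\mathbb E\langle R^{k-1}\rangle+O(y^k/n).$$
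Apply Lemma 9(3), and return to the full posterior by Lemma 9(1) with $S=\emptyset$:
$$\mathbb E\langle s^1s^2F\rangle=\mathbb E\langle F(J_{12}-J_{13}J_{23})\rangle+O(y^kL^{9/4}).$$
By (13), these errors are of the allowed size. So is the cost of replacing every $R^-$ by $R$.

Lemma 8 with $\beta=\mu$ gives $J_{13}=\kappa R_{13}+\mathcal O(\Lambda\zeta^{1/2})$. We may therefore replace $J_{13}J_{23}$ by $\kappa^2R_{13}R_{23}$. The second part of that lemma lets us replace $J_{12}$ by $\kappa R+h-\sigma_3R_{13}R_{23}$. Rearranging proves the claim. ∎

### A.6 Improving the exponent

Let $m$ be even and $k=m-1$. We need two inequalities.

First, put $g=x\cdot\bar x/n$, so that $\langle g\rangle=\rho$. Apply Jensen's inequality in replica 3, then Cauchy–Schwarz against $\bar x^{\otimes k}$, then Jensen's inequality again:
$$\langle R^kR_{13}R_{23}\rangle\ge n^{-k}\|\langle g\,x^{\otimes k}\rangle\|^2\ge\langle g^{m}\rangle^2/\rho^k\ge\rho^{m+1}.\tag{17}$$
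If $\rho=0$, the first step already gives the conclusion.

Second, (11) and the triangle inequality give
$$\mathbb E\langle R^m\rangle\le\frac2n\partial_h\mathbb E\langle R^{m-1}\rangle+2\,\mathbb E[\langle R^{m-1}\rangle\rho].\tag{18}$$

We now show that $\mathrm H(\alpha)$ implies $\mathrm H(\alpha')$ for $\alpha'=\min(1,9\alpha/8)$. Put $\Lambda'=\eta^{\alpha'}/a$, so that $r\le\Lambda'$ and $\Lambda^2\zeta^{1/4}\le\Lambda'^2$. Fix a small $\eta_0$ for which the preceding estimates apply. For given $n$, let $X$ be the supremum of $\max(1,\|R\|_m/\Lambda')$ over all $\eta\le\eta_0$ and all $n$-vertex models at scale $\eta$. It is finite because $\Lambda'\ge n^{-1/2}$. We must bound it independently of $n$.

Scales $\eta\ge\eta_0/2$ contribute $O(1)$, by $\mathrm H(\alpha)$. Consider a model at scale $\eta<\eta_0/2$. By (F2), we may raise $t$ so that $\kappa\ge1$, and then $\hat a\ge a$. For every field in $[h,h+ar^2]$, the model is at scale $2\eta$. Lemma 10, (17) and (7) therefore give, throughout this interval,
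$$\mathbb E\rho^{m+1}\le CX^m\Lambda'^{\,m+1}.$$
Average (18) over the interval. Its left side is smallest at the left endpoint, and $1/(nar^2)\le\Lambda'$. Hence
$$\|R\|_m^m\le C\Lambda'^{\,m}\big(X^{m-1}+X^{m-1+m/(m+1)}\big).$$
Taking the supremum gives $X^m\le CX^{m-1/(m+1)}$, so $X=O(1)$.

Starting from Lemma 7, finitely many steps yield $\mathrm H(1)$. Lemma 10 with $\alpha=1$ and $k=0,1$ then gives (8) and (9). This proves Lemma 6. ∎

From now on we use Lemmas 8 and 9 with $\alpha=1$. When $|\varepsilon|\le\eta$, we may replace $\hat a$ by $a$ in (8) and (9).

## Appendix B. Proof of Theorem 5

Let $w$ range over a compact set. Put $t_n=1+wn^{-1/3}$ and $t=nt_{n+1}/(n+1)$. Deleting a vertex from the Gaussian model $(n+1,t_{n+1})$ leaves the model $(n,t)$. Let $Q$, $T$ and $\varepsilon=t-1$ refer to the latter. By Lemma 6, $R=\mathcal O(n^{-1/3})$.

By the chain rule, restoring the vertex increases $\mathsf{KL}$ by $\mathbb E\,\mathbb E_0[Z\log Z]$, with $Z$ as in A.4. Uniformly in $Z\ge0$,
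$$Z\log Z=(Z-1)+\tfrac12(Z-1)^2-\tfrac16(Z-1)^3+O((Z-1)^4).$$
In this model (16) is exact, with $J_{ll'}=tR_{ll'}$ and no other couplings. The monomial rule from the proof of Lemma 9 shows that $\mathbb E\,\mathbb E_0(Z-1)^j$ equals $t^2Q/2$, $t^3T$ and $0$ for $j=2,3,4$, up to $O(\|R\|_4^4)$. The increase is thus
$$\tfrac14t^2Q-\tfrac16t^3T+O(n^{-4/3}).$$

Also $t_n-t=n^{-1}(1+\frac43\varepsilon)+O(n^{-2})$. By (10), moving from $(n,t)$ to $(n,t_n)$ increases $\mathsf{KL}$ by
$$\tfrac14(1+\tfrac43\varepsilon)Q-\tfrac1{4n}+O(n^{-4/3}).$$
Subtracting and applying (9),
$$\mathsf{KL}^G_{n+1}(w)-\mathsf{KL}^G_n(w)=\frac{\varepsilon Q-T}6+\frac1{4n}+O(n^{-4/3})=\frac1{12n}+O(n^{-13/12}).$$
The errors are summable, which proves locally uniform convergence. By (10) and Lemma 6, $0\le(\mathsf{KL}^G_n)''\le C$ on compact sets. Hence $\Psi$ is convex and $C^1$. ∎

## Appendix C. Proof of Theorem 4

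### C.1 Two derivatives

Define
$$\mathcal C(\nu)=-\frac{c_2^2}8+\sum_{k\ge3}\sum_{j\ge3}\frac{(-1)^kc_k^j}{2k(k-1)j}.\tag{19}$$
The series converges because $|c_k|\le\theta^{k-2}c_2$ and $\theta c_2$ is bounded away from $1$. For a model at scale $\eta$, put $\Omega=nar^3=(\eta/\Delta)^3\ge1$.

**Lemma 11.**

1. *If the strengths $\mu$ move with velocity $\dot\mu$ in a model at scale $\eta$, then $\mathsf{KL}$ changes at rate*
$$\tfrac n4Q\,\dot\sigma_2-\tfrac n6T\,\dot a+O(|\dot\mu|\,\Omega\,\eta^{1/2}).$$
*Moreover $\dot a=O(a|\dot\mu|)$.*
2. *Let $c_k$ be defined from $\nu$, with $c_2\le1+\eta$. If the model with $\nu_\tau$ is at scale $\eta$, then, uniformly as $\eta\to0$,*
$$\partial_\tau\mathsf{KL}=\tfrac14c_2(nQ-1)+\partial_\tau\mathcal C(\nu_\tau)+o(\Omega).$$

*Proof.* (1) By (10), the rate is $\frac n2\mathbb E\langle RU^{\dot\mu}_{12}\rangle$. Apply Lemma 8, noting that $[\dot\mu\mu]=\dot\sigma_2/2$ and $[\dot\mu\mu^2]=\dot a/3$. The bound on $\dot a$ follows from Cauchy–Schwarz and $\mu_q\le Ka$.

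(2) Let $b$ be the posterior mean of $v_1v_2$ given all data except $\xi_{12}$. By the chain rule, that observation contributes
$$\tau\,\mathbb E\int(1+b\xi)\log(1+b\xi)\,\nu(\mathrm d\xi)$$
to $\mathsf{KL}$. Give each pair its own parameter $\tau$, sum the partial derivatives, and expand the logarithm:
$$\partial_\tau\mathsf{KL}=\sum_{k\ge2}\frac{(-1)^kc_k}{2k(k-1)}\,(n-1)\mathbb Eb^k .$$
Bayes' rule gives $\langle x_1x_2\rangle=(b+\xi_{12})/(1+b\xi_{12})$. So, for fixed $k$,
$$\mathbb E\langle x_1x_2\rangle^k=\mathbb E\int\frac{(b+\xi)^k}{(1+b\xi)^{k-1}}\,\nu_\tau(\mathrm d\xi)=\mathbb Eb^k+\frac{\tau c_k}n+O\Big(\frac{\mathbb E|b|}n\Big).$$
Indeed, the integrand is $b^k+\xi^k+O(|b|\xi^2)$ plus a term linear in $\xi$.

We have $\mathbb E|b|\le\sqrt Q=O(\eta)$, and $(n-1)\mathbb E\langle x_1x_2\rangle^k=n\mathbb E\langle R_S^2\rangle-1$ for $|S|=k$. With Lemma 9(2), this yields
$$(n-1)\mathbb Eb^2=nQ-1-\tau c_2+O(\eta),$$
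$$(n-1)\mathbb Eb^k=\frac{(\tau c_k)^2}{1-\tau c_k}+O_k(\Omega\eta^{1/4})\qquad(k\ge3).$$
For all $k\ge4$ we have $(n-1)\mathbb E|b|^k\le(n-1)\mathbb Eb^4=O(\Omega)$. Since $c_k$ decays geometrically, we may sum over $k$ by dominated convergence. ∎

### C.2 The interpolation

Start from any model with $h=0$, $\Delta\to0$ and $w=\varepsilon/\Delta$ bounded. Let $\Delta_0$ be its initial width. We deform the model, always choosing $t$ so that $\varepsilon=w\Delta$. Every model on the path is then at scale $(1+|w|)\Delta$, so $\Omega=O(1)$.

*The graph.* Replace $\nu$ by $\nu_\tau$ and $t$ by $t+(1-\tau)c_2$, and lower $\tau$ from $1$ to $0$. By (10) and Lemma 11(2), the terms containing $Q$ cancel. So $\mathsf{KL}$ changes by $-\mathcal C(\nu)+o(1)$. Afterwards $t=1+w\Delta-\sigma_2$.

*The covariates.* We use three kinds of stage.

1. Multiply $\mu$ by a factor $z$ decreasing from $1$ to $1/2$. Throughout, $\max_q\mu_q\le4Ka$. Hence $\mathrm dt/\mathrm d\log z=2\varepsilon\sigma_3/a-2\sigma_2\le0$ for large $n$, and $t$ stays nonnegative. From here on $\sigma_2\le1/2$, so $t>0$ automatically.
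2. Replace every row with $\mu_q>1$ by two rows, with independent latent coordinates and strengths $\mu_q\cos\phi$ and $\mu_q\sin\phi$. Move $\phi$ from $0$ to $\pi/4$. This preserves $\sigma_2$. Repeat until all strengths are at most $1$.
3. Decrease all strengths linearly to zero.

We check that the splitting stages stay in our family. Let $b_0$ be the largest strength before splitting begins. The $j$th splitting stage, $j\ge0$, starts with largest strength $b_j=2^{-j/2}b_0>1$. Each stage reduces $a$ by a factor of at most $\sqrt2$, so $\max_q\mu_q\le6Ka$ throughout. At the end of a stage, all rows created by splitting have strength above $1/\sqrt2$, so there are at most $n$ of them. Thus the whole path lies in our family with $6K$ in place of $K$.

During the $j$th splitting stage, $a\le1+\sigma_2b_j\le2b_j$. Therefore $\Delta=O(2^{-j/3}\Delta_0)$ in that stage. In the other two stages $\Delta\le\Delta_0$.

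Each stage has bounded duration and $|\dot\mu|=O(1)$. Since $\dot t+\dot\sigma_2=\dot\varepsilon=\frac23\varepsilon\dot a/a$, Lemma 11(1), (10) and (9) show that $\mathsf{KL}$ changes at rate
$$\frac n6(\varepsilon Q-aT)\frac{\dot a}a-\frac{\dot t}4+O(\Delta^{1/2})=-\frac{\dot a}{6a}-\frac{\dot t}4+O(\Delta^{1/4}).$$
Summing the geometric series of errors, $\mathsf{KL}+\frac16\log a+\frac t4$ changes by $O(\Delta_0^{1/4})$ over all stages. These stages start with $t=1-\sigma_2+o(1)$. They end at the Gaussian model with $a=1$ and $t=1+wn^{-1/3}$. The theorem follows. ∎

## Appendix D. Proof of Theorem 2 and Corollary 3

We treat all models of Section 5 with $h=0$, $\Delta\to0$ and $\limsup\varepsilon\le0$. By passing to subsequences, we may assume $\varepsilon/\Delta\to w\in[-\infty,\infty]$.

Let $M=\langle xx^{\sf T}\rangle/n$. This matrix is positive semidefinite, with $\operatorname{tr}M^2=\langle R^2\rangle$ and $T=\mathbb E\operatorname{tr}M^3\ge0$.

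### D.1 Inside and below the window

Suppose $w$ is finite. Increase $t$ by $\delta\Delta$, for fixed $\delta\in(0,1)$. By Theorems 4 and 5, $\mathsf{KL}$ increases by $\Psi(w+\delta)-\Psi(w)+o(1)$. By (10) and Lemma 6, the same increase equals
$$\tfrac14\delta\,n\Delta Q+O(\delta^2)+o(1),$$
because $n^2\Delta^2(\Delta/a)^4=1$. Let $n\to\infty$ and then $\delta\to0$. Since $n\Delta=(an)^{2/3}$, we obtain
$$(an)^{2/3}Q\to\Phi(w).\tag{20}$$

Suppose $w=-\infty$, and take $\eta=\Delta$, so that $ar^3=1/n$. Then (9) reads
$$|\varepsilon|Q+\hat aT=(1+o(1))/n .$$
As $T\ge0$, we get $Q\le2/(n|\varepsilon|)=o(r^2)$. Hence $T\le\|R\|_3^3\le Q^{1/2}\|R\|_4^2=o(r^3)$, and therefore
$$Q=(1+o(1))/(n|\varepsilon|).\tag{21}$$

### D.2 Above the window

Suppose $w=+\infty$. Take $\eta=\varepsilon\to0$, so that $r=\varepsilon/a$ and $\Omega=nar^3\to\infty$.

*With a small field.* Fix $\delta\in(0,1/2)$. For fields up to $ar^2$ we have $0\le\mathbb E\rho\le Cr$. By (11) and the mean value theorem, there is $h=\delta'ar^2$, with $\delta'\in[\delta,2\delta]$, at which
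$$\mathbb E\|M-\bar x\bar x^{\sf T}/n\|_F^2=\frac1n\partial_h\mathbb E\rho\le\frac{Cr^2}{\delta\Omega}=o(r^2).$$
Since $0\le\langle R^2\rangle^{1/2}-\rho\le\|M-\bar x\bar x^{\sf T}/n\|_F$, it follows that
$$\|R-\rho\|_2^2=\mathbb E[\langle R^2\rangle-\rho^2]=o(r^2).$$
The moment bounds of Lemma 6 upgrade this to $\|R-\rho\|_4=o(r)$.

Let $\chi=\rho/r\ge0$ and $f(z)=z^2-z-\delta'$. The roots of $f$ satisfy $z_+\in[1,1+2\delta]$ and $z_-\le-\delta/2$. Equations (8) and (9) now say that $\mathbb Ef(\chi)\to0$ and $\mathbb E[\chi f(\chi)]\to0$. Consequently
$$\mathbb E[(\chi-z_+)^2(\chi-z_-)]\to0 .$$
As $\chi-z_-\ge\delta/2$ and all moments of $\chi$ are bounded, $\|R-z_+r\|_4=o(r)$. Since $\delta$ is arbitrary, (F2) gives two conclusions:

- (a) at $h=0$, $\|R\|_4\le(1+o(1))r$;
- (b) for any fixed $c>0$ and $h\ge c\,ar^2$, $Q\ge(1-o(1))r^2$.

*Removing the field.* For $\tau\in[\tau_0,1]$, where $\tau_0=1-\delta\varepsilon$, consider the degraded model with parameters $(\nu_\tau,\tau t,\sqrt\tau\mu)$ and field $h\le\delta ar^2$. By Lemma 11 and (10),
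$$\partial_\tau\mathsf{KL}(\tau,h)=\tfrac14n\kappa\,Q(\tau,h)+O(\Omega),$$
where $\kappa$ is the value at $\tau=1$. Take $h=\delta^2ar^2$. By (10) again,
$$0\le\mathsf{KL}(\tau,h)-\mathsf{KL}(\tau,0)\le C\delta^2\Omega .$$
Integrate over $\tau$ at the fields $0$ and $h$, and use that $Q$ increases with $\tau$:
$$\tfrac14\delta\varepsilon n\kappa\,Q(1,0)\ge\tfrac14\delta\varepsilon n\kappa\,Q(\tau_0,h)-C(\delta^2+\delta\varepsilon)\Omega .$$
At $\tau_0$, the ratio $\varepsilon/a$ equals $(1-\delta+o(1))r$. Apply (b) to that model. Since $\Omega=n\varepsilon r^2$, we find
$$\liminf Q(1,0)/r^2\ge(1-\delta)^2-C\delta .$$
Let $\delta\to0$ and combine with (a) and (9). At $h=0$,
$$Q\sim r^2,\qquad\|R\|_4\sim r,\qquad T\sim r^3.\tag{22}$$

### D.3 Conclusion of Theorem 2

Given $w_j\to\pm\infty$, apply (20) to the Gaussian model with $t=1+w_jn_j^{-1/3}$, choosing $n_j$ to grow fast enough. Comparison with (21) and (22) gives the stated asymptotics of $\Phi$. By Theorem 5, $\Phi$ is continuous and nondecreasing, and so it is positive everywhere. Equations (20)–(22) now prove (5).

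For an estimator $\hat v$, put $H=|\hat v\cdot v|/n$. Then
$$\mathbb EH^2=\mathbb E[\hat v^{\sf T}M\hat v]/n\le\mathbb E\|M\|_{\rm op}\le\sqrt Q ,$$
which proves $\mathsf{OV}\le Q^{1/4}$.

For the lower bounds, write $P=\|R\|_4^4$. We use Hölder's inequality in the form $\mathbb EX\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$, valid for $X\ge0$. From $\operatorname{tr}M^3\le\|M\|_{\rm op}\langle R^2\rangle$ we get $\mathbb E\|M\|_{\rm op}^2\ge T^2/P$. Also $\mathbb E\|M\|_{\rm op}^4\le P$. Hence $\mathbb E\|M\|_{\rm op}\ge T^3/P^2$.

Let $\hat v$ be a top eigenvector of $M$, of norm $\sqrt n$. Then $\mathbb EH^2=\mathbb E\|M\|_{\rm op}$. Cauchy–Schwarz between $\hat v^{\otimes4}$ and $\langle x^{\otimes4}\rangle$ gives $\mathbb EH^4\le\sqrt P$. Therefore
$$\mathsf{OV}\ge T^{9/2}P^{-13/4}.$$

If $w=+\infty$, (22) makes both bounds on $\mathsf{OV}$ equal to $(1+o(1))\sqrt{\varepsilon/a}$. This proves part 3, and part 2 in that case. If $\varepsilon\ge0$ and $w$ is finite, (9) gives $T\ge(1-o(1))(\Delta/a)^3$, while Lemma 6 gives $P=O((\Delta/a)^4)$. Both bounds then have order $\sqrt{\Delta/a}$, which completes part 2. ∎

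### D.4 The isotropic model

Under the hypotheses of Corollary 3, $a\asymp\mu\asymp\sqrt{n/p}$. So (4) holds and $\Delta\asymp p^{-1/3}$. At $\varepsilon=0$, Theorem 2 gives $\mathsf{OV}\asymp(an)^{-1/6}\asymp n^{-1/4}p^{1/12}$.

Take $\eta=\Delta+\varepsilon_+$. Lemma 8 with $\beta_q=n/p$ gives
$$u^1\cdot u^2/p=\mu R+\mathcal O(\mu r\eta^{1/2}).$$
If $\varepsilon/\Delta$ is bounded below, then $Q\asymp r^2$ by (5). Taking second moments proves the corollary. ∎

Finally, we prove the bound stated after Corollary 3. Suppose $c_2\le1-c$ and $\mu^2p=O(n)$. Revealing $u$ can only increase $Q$, and it turns the covariates into a field $h=\mu\|u\|^2/n$. Inequality (12) holds for every $h$, and $\sqrt nR$ is $1$-subgaussian under the prior. So, given $u$, the probability that $|R|\ge z$ is at most $Ce^{-cnz^2/16}$ for $z\ge8h/c$. Hence $Q=O(1/n+\mathbb Eh^2)=O(p/n)$. ∎
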